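# Triangulations inside geodesic complexes at polynomial sampling density

Claude

*Autonomous unpublished manuscript*

## Abstract

Rips complexes, and the geodesic complexes of Dey and Li, recover the homology of a sampled manifold under a density condition that does not depend on its dimension $m$. The general methods known for recovering the manifold up to homeomorphism are guaranteed only for samples that are exponentially fine in $m$, because they must avoid nearly degenerate simplices. We show that a polynomial suffices. Let $M\subset\mathbb R^d$ be a closed, connected, smooth manifold of dimension $m\ge2$ and reach at least $\rho$. For an absolute constant $C$, the geodesic complex at scale $\alpha$ of any $\varepsilon$-sample with $\varepsilon\le m^{-C}\min\{\alpha,\rho\}$, built on a neighborhood graph of radius at least $4\varepsilon$, has a subcomplex that is homeomorphic to $M$ as an abstract complex. Given $m$ and $\rho$, a randomized real-arithmetic algorithm finds one from $n$ sample points in expected time $m^{O(m)}(nd)^{O(1)}$. On the way we prove that a closed Riemannian manifold with sectional curvatures in $[-1,1]$ and injectivity radius at least $1$ has a triangulation with $m^{O(m)}$ simplices per unit volume. This bound is optimal up to the constant in the exponent.

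## 1 Introduction

Much of topological data analysis assumes that the data lie on an $m$-dimensional manifold $M\subset\mathbb R^d$ and asks for a complex on the data that reflects the topology of $M$. For homology and homotopy type, it is enough that every point of $M$ be within a fixed fraction of the reach from the sample [21]. Dey and Li [13] introduced the geodesic complex, a Rips complex for shortest path distances in a neighborhood graph, and computed the homology of $M$ from a pair of such complexes. Single Rips complexes, including those of path metrics, are now known to give the homotopy type [18, 19]. The constants in these results do not depend on $m$.

These complexes are much larger than the manifold they describe. Dey and Li close their paper by asking for a subcomplex of the geodesic complex that retains the topology. The strongest answer would be a subcomplex that triangulates $M$.

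For fixed $m$ and very dense samples, triangulations are available. Sliver exudation [11], the tangential Delaunay complex [5] and weighted witness complexes [4] produce them from samples. Perturbed Delaunay complexes [2] and Whitney's method [6] triangulate a given manifold, and Attali and Lieutier [1] obtain triangulations by collapsing, under an additional hypothesis on $M$. The Delaunay and Whitney constructions need every local configuration to stay away from degeneracy, and density alone does not make a Delaunay complex a triangulation [3]. There are at least exponentially many configurations around a point. To our knowledge, the margins proved for these methods, and hence their sampling radii, are all at least exponentially small in $m$. Such a radius costs $2^{\Omega(m^2)}$ points per unit volume. Polynomial resolution is known for regular level sets of maps $\mathbb R^d\to\mathbb R^{d-m}$, in terms of bounds on the map [7, 9], but these manifolds have trivial normal bundle.

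We remove the exponential loss for all closed connected smooth manifolds of dimension $m\ge 2$. Let $\rho_0(M)$ be the smaller of the injectivity radius and the curvature scale; it is at least the reach divided by $\sqrt2$. We prove three results.

- $M$ has a smooth triangulation with $m^{O(m)}\operatorname{vol}(M)/\rho_0(M)^m$ simplices (Theorem 4.1). The factor $m^{O(m)}$ cannot be replaced by $m^{o(m)}$.
- If $\varepsilon\le m^{-C}\min\{\alpha,\rho_0(M)\}$, the geodesic complex of every $\varepsilon$-sample, with scale $\alpha$ and graph radius at least $4\varepsilon$, contains a triangulation of $M$ as an abstract subcomplex (Theorem 5.1). The sample need not be sparse or generic.
- Under the same condition with a known lower bound on the reach in place of $\rho_0(M)$, a real-arithmetic algorithm computes such a subcomplex from $n$ points in expected time $m^{O(m)}(nd)^{O(1)}$ (Theorem 6.1).

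Our departure from earlier methods is that we make no attempt to avoid thin simplices. We press $M$ onto its tangent planes, one patch after another, by piecewise affine maps of the surrounding space. A part that has become polyhedral stays polyhedral, and the errors only add up. Random breakpoints keep the number of pieces small.

Several ingredients are borrowed. Triangulating chart by chart is Whitehead's method [24]. Composing partial projections onto planes comes from Reifenberg's parametrization [22, 12]. Piecewise affine multiplication through squares appears in Yarotsky [25], and Hanin and Rolnick [16] showed that random breakpoints limit the number of linear regions of a deep network. Lemma 2.1 adapts a covering argument of Füredi and Kang [15].

Section 2 immerses $M$ in a space of dimension polynomial in $m$. Section 3 flattens the immersion, and Section 4 triangulates the result and counts its simplices. Section 5 places the triangulation in the geodesic complex, and Section 6 gives the algorithm. Section 7 discusses optimality and limitations.

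## 2 Coordinates

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge2$. We write $d_M$ for its distance and $B(x,t)$ for its open balls. All constants, including those in $O(\cdot)$, are absolute. A finite set is an *$\varepsilon$-sample* if every point of $M$ is at distance at most $\varepsilon$ from it. A *smooth triangulation* is a homeomorphism from a finite simplicial complex to $M$ that is smooth, with injective differential, on each closed simplex. Such a complex represents the standard PL structure of $M$ [24].

We use the Lovász local lemma in the following form [20]. Suppose finitely many events are determined by independent random variables. Suppose each has probability at most $p$ and shares variables with at most $k$ events, itself included, where $k\ge2$. If $epk\le1$, some outcome avoids all the events. Repeatedly resampling the variables of an event that occurs finds such an outcome, and the expected number of resamplings is at most the number of events.

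### 2.1 Geodesic radii

Let $\rho_i(M)$ and $\rho_c(M)$ be the injectivity and convexity radii, and let $\kappa(M)$ be the largest absolute value of a sectional curvature. For a submanifold of $\mathbb R^d$, let $\rho(M)$ be the reach. The comparison theorems used below can be found in [10].

**Definition 1** $\rho_0(M)=\min\{\rho_i(M),\,1/\sqrt{\kappa(M)}\}$.

**Proposition 2.1** *If $M\subset\mathbb R^d$, then $\rho_0(M)\ge\rho(M)/\sqrt2$.*

*Proof.* The second fundamental form has norm at most $1/\rho(M)$ [21], so $\kappa(M)\le2/\rho(M)^2$ [13, Proposition 2.1]. By Fenchel's theorem every closed geodesic has length at least $2\pi\rho(M)$. Klingenberg's lemma now gives $\rho_i(M)\ge\pi\rho(M)/\sqrt2$. ∎

Assume for the rest of this section that $\rho_0(M)\ge1$. Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$. For $t\le1$, volume comparison puts $\operatorname{vol}B(x,t)/(\omega_mt^m)$ between $e^{-mt^2}$ and $e^{mt^2}$. In particular,
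$$e^{-3mt^2}\le\frac{\operatorname{vol}B(x,t)}{\omega_mt^m}\le e^{3mt^2}\qquad(t\le1/2).\tag{1}$$
Packing disjoint balls of radius $u/2$ shows that, for $u\le t\le1/3$,
$$\text{a closed ball of radius $t$ contains at most $(14t/u)^m$ points of a $u$-separated set.}\tag{2}$$

Suppose that $M\subset\mathbb R^d$ has reach $\rho\ge2$. The bound $d_M(x,x')\le2\rho\arcsin(|x-x'|/2\rho)$ of [8] gives
$$|x-x'|\le d_M(x,x')\le(1+|x-x'|^2)\,|x-x'|\qquad(|x-x'|\le1).\tag{3}$$
In this case (1) and (2) also hold for the Euclidean distance restricted to $M$.

### 2.2 An immersion with few coordinates

Put $r=1/(100m)$, $b=r/(4m)$ and $\mu=320m^2$.

**Lemma 2.1** *Every $b$-sample $S$ has a subset $A$ such that each point of $M$ is within distance $r$ of $A$, and within distance $(1+1/m)r$ of at most $\mu$ points of $A$.*

*Proof.* Let $X$ be a maximal $b$-separated subset of $S$. It is a $2b$-sample. Assign each point of $M$ to a nearest point of $S$, and let $w_q$ be the volume assigned to $q$, divided by $\omega_mr^m$. Applying (1) at the radii $r-3b$ and $r+7b$, we get for every $x\in X$
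$$\sum_{d_M(q,x)\le r-2b}w_q\ge\frac15,\qquad\sum_{d_M(q,x)\le r+6b}w_q\le8.\tag{4}$$

Let $\lambda=20m^2$, and put each $q$ in $A$ independently with probability $\min\{1,\lambda w_q\}$. Call $x\in X$ bad if $A$ has no point within $r-2b$ of $x$, or more than $\mu=16\lambda$ points within $r+6b$. This has probability at most
$$e^{-\lambda/5}+e^{8(e-1)\lambda-16\lambda}\le2e^{-4m^2}.$$
Events at points more than $4r$ apart share no variables, so by (2) we may take $k=(224m)^m$. Since $2e\cdot e^{-4m^2}(224m)^m\le1$ for $m\ge2$, some outcome has no bad point. It has the required properties because $X$ is a $2b$-sample. ∎

**Definition 2** A smooth map $f:M\to\mathbb R^N$ is *$\Lambda$-regular*, for an integer $\Lambda\ge\max\{N,1000\}$, if for all tangent vectors $v,w$
$$|v|\le|df(v)|\le\Lambda|v|,\qquad|\nabla^2f(v,w)|\le\Lambda|v||w|.$$

**Proposition 2.2** *If $\rho_0(M)\ge1$, then $M$ has a $\Lambda$-regular map with $\Lambda=m^{O(1)}$.*

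*Proof.* Take $A$ from Lemma 2.1. For $p\in A$, choose an orthonormal basis $e_1,\dots,e_m$ of $T_pM$. Let $u_p:B(p,2r)\to\mathbb R^m$ have as its coordinates the distances to the points $\exp_p(-e_i/2)$. These functions are smooth, their gradients at $p$ are the $e_i$, and their Hessians have norm at most $3$ by Hessian comparison. Hence
$$|du_p(v)|\ge(1-6r\sqrt m)|v|\ge|v|/2.$$
Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\tilde u_p(x)=\zeta\big(m(d_M(x,p)/r-1)\big)\,u_p(x),$$
extended by zero. Its first two derivatives are bounded by $m^{O(1)}$.

By (2), at most $K=\mu\,56^m$ points of $A$ are within $4r$ of a given one. So we can label $A$ with $K$ labels such that points within $4r$ of each other get different labels. Give each label a unit vector in $\mathbb R^k$ so that the inner products for different labels are at most $1/(2\mu)$ in absolute value. By Hoeffding's inequality, normalized random sign vectors do this with probability at least $1/2$ for some $k=O(\mu^2\log K)$. Let $z_p$ be the vector of the label of $p$, and define
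$$f=3\sum_{p\in A}z_p\otimes\tilde u_p:M\to\mathbb R^{km}.$$
A point of $M$ lies in the supports of at most $\mu$ terms, which gives the upper bounds. These terms have different labels, so the Gram matrix of their vectors $z_p$ is at least $\frac12I$. One of the centers $p$ is within $r$ of the point. Therefore $|df(v)|^2\ge\frac92\sum_p|d\tilde u_p(v)|^2\ge|v|^2$. ∎

## 3 Flattening

Let $\rho_0(M)\ge1$ and let $f:M\to\mathbb R^N$ be $\Lambda$-regular. Multiply $f$, and all lengths in $M$, by $\Lambda^{17}$. We keep these *enlarged units* until Proposition 4.1. The bounds on $df$ do not change, and now $\|\nabla^2f\|\le\Lambda^{-16}$. Taylor's formula along a minimizing geodesic gives
$$\tfrac12d_M(x,x')\le|f(x)-f(x')|\le\Lambda\,d_M(x,x')\qquad(d_M(x,x')\le\Lambda^{16}).\tag{5}$$

### 3.1 Patches

For $j=0,\dots,N$, the *walls of color $j$* are the hyperplanes $y_i\in10j+10(N+1)\mathbb Z$ of $\mathbb R^N$. Let $\Delta_j(y)$ be the distance from $y$ to their union. Each of the $N$ coordinates of $y$ is at distance less than $5$ from at most one multiple of $10$. There are $N+1$ colors, so
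$$\max_j\Delta_j(y)\ge5.\tag{6}$$

The walls of one color cut $\mathbb R^N$ into open cubes of diameter at most $\Lambda^2$. By (5), two points of $M$ that $f$ maps into one cube are at distance at most $2\Lambda^2$ or more than $\Lambda^{16}$. The first alternative is therefore an equivalence relation on the preimage of the cube. We call its classes *patches*. They are open, there are finitely many, and patches of the same color are disjoint.

For each patch $a$ choose an affine $m$-plane $\Pi_a\subset\mathbb R^N$. Let $\nu_a(y)$ be $y$ minus its orthogonal projection to $\Pi_a$. The linear part $L_a$ of $\nu_a$ is an orthogonal projection. We require that
$$|\nu_a\circ f|\le\Lambda^{-11}\quad\text{and}\quad\|L_a\circ df\|\le\Lambda^{-11}\quad\text{on }a.\tag{7}$$
For any $p\in a$, the plane $f(p)+df(T_pM)$ satisfies (7) with the better bound $2\Lambda^{-12}$. This follows by integrating $\nabla^2f$ along geodesics from $p$.

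### 3.2 Piecewise affine projections

Put $h=\Lambda^{-6}$. Give each patch $a$ its own $2N+1$ *offsets*
$$\theta_1,\dots,\theta_N,\ \theta_0,\ \theta_1',\dots,\theta_N'\in[0,h).$$
They are arbitrary for now. Let $I_i$ be the closed $i$th side of the cube of $a$, shortened by $3$ at both ends. Define
$$t_a(y)=\sum_i\operatorname{dist}(y_i-\theta_i,I_i),\qquad\chi_a(y)=\min\{1,\max\{0,\,1+\theta_0-t_a(y)\}\}.$$
Both functions are $\sqrt N$-Lipschitz. If $a$ has color $j$, then $\chi_a=1$ at the points of its cube where $\Delta_j\ge3.1$. Also $\chi_a=0$ outside the cube and wherever $\Delta_j\le1.9$.

We want to use the map $y\mapsto y-\chi_a(y)\nu_a(y)$, but it is not piecewise affine. To correct this, let $\varphi$ be the piecewise affine interpolant of $t^2$ at the points of $h\mathbb Z$. The difference $\varphi_0(t)=\varphi(t)-t^2$ is $h$-periodic and $h$-Lipschitz, with values in $[0,h^2/4]$. Dropping the index $a$ on the right, define
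$$R_i=\tfrac14\big[\varphi_0(\nu_i+\chi-\theta_i')-\varphi_0(\nu_i-\chi-\theta_i')\big],\qquad G_a(y)=y-\chi(y)\nu(y)-R(y).$$
The map $R$ has norm at most $\Lambda^{-11}$ and Lipschitz constant at most $h(1+N)/2\le\Lambda^{-5}$. It vanishes where $\chi=0$. It also vanishes where $\chi=1$, because $2\in h\mathbb Z$. So $G_a$ is the identity where $\chi_a=0$, and is exactly the projection to $\Pi_a$ where $\chi_a=1$. Moreover,
$$\chi\nu_i+R_i=\tfrac14\big[\varphi(\nu_i+\chi-\theta_i')-\varphi(\nu_i-\chi-\theta_i')\big]+\theta_i'\chi.$$

The *tests* of $a$ are the following $3N+1$ functions of $y$, in this order:
$$y_i-\theta_i\ \ (1\le i\le N),\qquad t_a-\theta_0,\qquad\nu_i\pm\chi-\theta_i'\ \ (1\le i\le N).$$
A *state* is a point of $h\mathbb Z$ or an open interval between two consecutive such points. The state of a real number is the state containing it. The formulas above give the following property.

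> **(A)** On the set where the earlier tests lie in the closures of prescribed states, the next test agrees with an affine function. On the set where all the tests do so, $G_a$ agrees with an affine map.

Now put $F_{-1}=f$. For $j=0,\dots,N$, let $F_j=G_a\circ F_{j-1}$ on each patch $a$ of color $j$, and let $F_j=F_{j-1}$ elsewhere. Write $F=F_N$. The value of a test of $a$ at a point $x\in a$ means its value at $F_{j-1}(x)$.

**Lemma 3.1** *For every $j$, the map $F_j-f$ has norm at most $\Lambda^{-9}$ and is $\Lambda^{-2}$-Lipschitz. Consequently,*
$$\tfrac14d_M(x,x')\le|F_j(x)-F_j(x')|\le2\Lambda\,d_M(x,x')\qquad(d_M(x,x')\le\Lambda^{16}).\tag{8}$$

*Proof.* Put $E_j=F_j-f$ and assume the bounds for $E_{j-1}$. Then $F_j=F_{j-1}$ on the open set where $\Delta_j\circ f<1$. This set and the patches of color $j$ cover $M$, so $F_j$ is locally Lipschitz. On a patch $a$ of color $j$,
$$E_j=(I-\chi L_a)E_{j-1}-\chi\,\nu_a\circ f-R,$$
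where $\chi$ and $R$ are evaluated at $F_{j-1}$. Since $\|I-\chi L_a\|\le1$, condition (7) gives
$$|E_j|\le|E_{j-1}|+2\Lambda^{-11}.$$
Along a unit speed geodesic we have $|\dot F_{j-1}|\le2\Lambda$ and $|\dot\chi|\le2\Lambda^2$ almost everywhere. Differentiating,
$$|\dot E_j|\le|\dot E_{j-1}|+2\Lambda^2(\Lambda^{-9}+\Lambda^{-11})+\Lambda^{-11}+2\Lambda^{-4}\le|\dot E_{j-1}|+3\Lambda^{-4}.$$
There are $N+1\le2\Lambda$ steps, so the sums of these increments stay within the stated bounds. Finally, (8) follows from (5). ∎

**Lemma 3.2** *Let $x\in M$ and $\Delta_j(f(x))\ge3.5$. Let $J$ be a set of colors greater than $j$. Assume that $J$ contains every $i>j$ with $\Delta_i(f(x))\ge1.5$, and only colors with $\Delta_i(f(x))\ge0.5$. Put $B=B(x,1/(10\Lambda))$.*

1. *For each $i\in\{j\}\cup J$, the ball $B$ lies in one patch $a_i$ of color $i$.*
2. *On $B$ we have $F=\Phi\circ F_j$, where $\Phi$ applies the maps $G_{a_i}$, $i\in J$, in increasing order of color.*
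3. *There is an open set $W$, with $B(x,\Lambda^{-3})\subset W\subset B$, that $F_j$ maps homeomorphically onto the open disc $D\subset\Pi_{a_j}$ with center $F_j(x)$ and radius $1/(40\Lambda)$.*

*Proof.* On $B$, the values of $f$ and of every $F_i$ are within $0.11$ of $f(x)$. So $f(B)$ meets no wall of a color in $\{j\}\cup J$, which proves the first claim. For any other color $i>j$ we have $\Delta_i\circ F_{i-1}<1.9$ on $B$, and hence $F_i=F_{i-1}$ there. This proves the second claim.

Since $\chi_{a_j}\circ F_{j-1}=1$ on $B$, the map $F_j$ sends $B$ into $\Pi_{a_j}$. It is injective by (8), hence open by invariance of domain. By (8) again, the image of $\partial B$ misses $D$. So $F_j(B)\cap D$ is nonempty, open and closed in $D$, and equals $D$. Take $W=B\cap F_j^{-1}(D)$. The upper bound in (8) shows that $W$ contains $B(x,\Lambda^{-3})$. ∎

## 4 Triangulation

By Lemma 3.2 the image of $F$ is locally polyhedral. We still need one subdivision that is consistent over all of $M$, and a bound on its size.

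### 4.1 Cells

Once the offsets are fixed, choose $g\in\mathbb R^N$ so that at every point of $M$ at most $m$ coordinates of $F-g$ lie in $h\mathbb Z$. Almost every $g$ will do, because any $m+1$ coordinates of the Lipschitz map $F$ send $M$ to a null set.

Prescribing the states of all coordinates of $y-g$ defines a relatively open *face* $Q$ of a cubical grid. Its diameter is at most $\Lambda^{-5}$. Put
$$j(Q)=\min\{j:\Delta_j\ge4\text{ on }Q\},\qquad J(Q)=\{i>j(Q):\Delta_i\ge1\text{ on }Q\}.$$
The minimum exists by (6). Both inequalities pass to the closure of $Q$, so
$$Q'\subset\overline Q\quad\text{implies}\quad j(Q')\le j(Q)\ \text{ and }\ J(Q')\supset J(Q).\tag{9}$$
If $F(x)\in Q$, then Lemma 3.2 applies to $x$ with $j=j(Q)$ and $J=J(Q)$.

**Definition 3** The *type* of $x\in M$ records the face $Q$ containing $F(x)$, the patches containing $x$ whose colors are in $\{j(Q)\}\cup J(Q)$, and the states at $x$ of the tests of those with colors in $J(Q)$. A *cell* is a nonempty set consisting of all points of one type.

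There are finitely many cells, and they partition $M$.

**Lemma 4.1** *Let $c$ be a cell with face $Q$.*

1. *The closure $\overline c$ consists of the points that lie in all recorded patches, are mapped by $F$ into $\overline Q$, and have every recorded test in the closure of its recorded state. Its diameter is at most $4\Lambda^{-5}$.*
2. *$F$ maps $\overline c$ homeomorphically onto a convex polytope, and $c$ onto its relative interior.*
3. *$\overline c$ is a union of cells.*

*Proof.* Take $x\in c$, and let $j=j(Q)$, $W$, $D$ and $\Phi$ be as in Lemma 3.2. By (8), the points of $a_j$ that $F$ maps into $\overline Q$ form a set of diameter at most $4\Lambda^{-5}$. This set contains $x$, so it lies in a compact subset of $W$. Also $W$ lies in all recorded patches. We may therefore work in $W$, which we identify with $D$ through $F_j$.

List the recorded tests in the order in which $\Phi$ uses them, followed by the coordinates of $\Phi-g$. Call these functions $w_1,\dots,w_S$, and let $\sigma_k$ be the state of $w_k$ at $x$. By (A), there are affine functions $\ell_k$ such that $w_k=\ell_k$ wherever $w_i\in\overline{\sigma_i}$ for all $i<k$. Induction on $k$ gives
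$$c=\{y\in D:\ell_k(y)\in\sigma_k\text{ for all }k\},$$
$$\{y\in D:w_k(y)\in\overline{\sigma_k}\text{ for all }k\}=\{y\in D:\ell_k(y)\in\overline{\sigma_k}\text{ for all }k\}.$$
The second set is closed in $D$, and the open segment from $x$ to any of its points lies in $c$. So it equals $\overline c$. This proves the first claim.

The conditions $\ell_k\in\sigma_k$ define a relatively open convex polyhedron in $\Pi_{a_j}$. Its intersection with $D$ is nonempty and has compact closure in $D$, so the whole polyhedron lies in $D$. On its closure, $\Phi$ is affine by (A) and injective by (8). This proves the second claim.

Finally, let a cell $c'$ with face $Q'$ meet $\overline c$. Then $Q'\subset\overline Q$, and the diameter bound gives $c'\subset W$. By (9), every $w_k$ has a constant state on $c'$. This state meets $\overline{\sigma_k}$ and is therefore contained in it. Hence $c'\subset\overline c$. ∎

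Write $c'<c$ if $c'\subset\overline c\setminus c$. Then $c'$ has smaller dimension than $c$. Let $T$ be the simplicial complex whose vertices are the cells and whose simplices are the chains $c_0<\dots<c_k$. Triangulate the polytopes $F(\overline c)$ in order of dimension, by coning the already triangulated boundary from a relative interior point. Pulling back to each $\overline c$ gives a homeomorphism
$$\tau:|T|\to M$$
such that $F\circ\tau$ is affine and injective on each simplex.

### 4.2 Counting

Let $X$ be a $\Lambda^{-12}$-sample of $M$ that is $\frac12\Lambda^{-12}$-separated. For $x\in X$, let $B_x$ be the closed ball of radius $\Lambda^{-12}$ about $x$. A test of a patch containing $x$ is *critical at $x$* if its value at $x$ is within $\Lambda^{-10}$ of $h\mathbb Z$.

**Lemma 4.2** *The offsets can be chosen so that at most $32m$ tests are critical at each $x\in X$. For such a choice, the tests of the patches containing $B_x$ and the coordinates of $F-g$ together take at most $\Lambda^{O(m)}$ combinations of states on $B_x$.*

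*Proof.* Choose all offsets independently and uniformly in $[0,h)$. The patches and their planes do not depend on this choice. A point $x$ lies in at most $N+1$ patches, and these have at most $3\Lambda^2$ offsets in all. Order them by color, and within a patch as in Section 3.2.

Each offset $\theta$ appears explicitly in one or two tests. The value of such a test at $x$ is $v-\theta$, where $v$ is determined by the earlier offsets. Given the earlier offsets, the probability that one of these tests is critical is therefore at most $4\Lambda^{-10}/h=4\Lambda^{-4}$. If more than $32m$ tests are critical, then this happens for at least $16m$ offsets, which has probability at most
$$(3\Lambda^2\cdot4\Lambda^{-4})^{16m}\le\Lambda^{-16m}.$$
Two such events share variables only if their points lie in a common patch. By (2), in the original units, we may take $k=(56\Lambda^{14})^m\le\Lambda^{15m}$. The local lemma proves the first claim.

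Each test is $\Lambda^2$-Lipschitz as a function on its patch. So on $B_x$ a noncritical test stays in one open state, and a critical test takes at most three states. This gives at most $3^{32m}$ combinations for the tests. By (6), Lemma 3.2 and (A), the set $F(B_x)$ therefore lies in at most $3^{32m}$ affine subspaces of dimension at most $m$. It is connected and has diameter less than $h$, so it meets at most $N$ hyperplanes of the grid. These cut each subspace into at most $\sum_{k\le m}2^k\binom Nk\le(2N+1)^m$ relatively open pieces. The total number of combinations is thus at most $3^{64m}(2N+1)^m$. ∎

**Proposition 4.1** *Suppose $\rho_0(M)\ge1$ and $M$ has a $\Lambda$-regular map. Then $M$ has a smooth triangulation whose simplices have diameter at most $1/10$, such that every closed ball of radius $1/4$ meets at most $\Lambda^{O(m)}$ simplices.*

*Proof.* We work in enlarged units, with the offsets of Lemma 4.2. The patches recorded in the type of a point of $B_x$ contain $B_x$, by Lemma 3.2. So $B_x$ meets at most $\Lambda^{O(m)}$ cells.

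Next we count the chains $c_0<\dots<c_k$ with a given first cell. By (9) and Lemma 4.1, the set of recorded tests can only shrink along a chain. An interval state cannot change, and a point state can change only once, into one of its two neighboring intervals. The same holds for the coordinates of $F-g$. On $c_0$, at most $32m$ recorded tests and $m$ coordinates have point states. For each of them, specify whether it changes, at which step, and to which side. This information and $k$ determine the chain: the coordinates determine each face, the face determines the recorded colors, and the recorded patches are the ones of those colors that contain $c_0$. So there are at most $(m+1)(2m+1)^{33m}=\Lambda^{O(m)}$ such chains.

It remains to make $\tau$ smooth on each simplex. For $x\in M$, the function $z\mapsto\frac12|F(x)-f(z)|^2$ has Hessian at least $1-2\Lambda^{-15}$ on the convex ball $B(x,1)$. By (5) and Lemma 3.1, it attains its minimum on this ball at a point $\pi(x)$ within $4\Lambda^{-9}$ of $x$. This is its only critical point there. By the implicit function theorem, $\pi$ is locally $F$ followed by a smooth map, whose differential has as its kernel the normal space of $f$ at $\pi(x)$.

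Let $x,x'\in B(z,1)$ be distinct. Integrating along the geodesic between them shows that the component of $F(x)-F(x')$ normal to $df(T_zM)$ has norm at most $(\Lambda^{-16}+\Lambda^{-2})\,d_M(x,x')$. By (8), the vector $F(x)-F(x')$ is therefore not normal at $z$. It follows that $\pi$ is injective, and hence a homeomorphism of $M$ by invariance of domain. It also follows that $\pi\circ\tau$ has injective differential on each closed simplex. So $\pi\circ\tau$ is a smooth triangulation.

Each of its simplices lies within distance $1$ of any point of its first cell. Returning to the original units and counting the points of $X$ by (2) completes the proof. ∎

**Theorem 4.1** *There is an absolute constant $C_1$ with the following property. Let $M$ be a closed connected Riemannian manifold of dimension $m\ge2$, and let $0<s\le\rho_0(M)$. Then $M$ has a smooth triangulation with at most $m^{C_1m}\operatorname{vol}(M)/s^m$ simplices. Each simplex has diameter at most $s/10$, and every closed ball of radius $s/4$ meets at most $m^{C_1m}$ simplices.*

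*Proof.* Rescale so that $s=1$ and apply Propositions 2.2 and 4.1. By (1) and $\omega_m\ge(2/\sqrt m)^m$, a maximal $\frac14$-separated set has at most $m^{O(m)}\operatorname{vol}(M)$ points. The closed balls of radius $1/4$ about them cover $M$, which gives the total count. ∎

For a submanifold, the construction also gives straight simplices in $\mathbb R^d$, at the price of a dependence on $d$.

**Corollary 4.1** *If $M\subset\mathbb R^d$, there is a geometric simplicial complex in $\mathbb R^d$, with at most $d^{O(m)}\operatorname{vol}(M)/\rho(M)^m$ simplices, that the nearest point projection maps homeomorphically onto $M$.*

*Proof.* Rescale so that $\rho(M)=2$. The inclusion is $\Lambda$-regular with $\Lambda=\max\{d,1000\}$, and we use it as $f$. The vector $F(x)-\pi(x)$ is normal to $M$ and shorter than the reach, so $\pi(x)$ is the point of $M$ nearest to $F(x)$ [14]. Since $\pi$ is a homeomorphism, $F\circ\tau$ embeds $T$ as required. The count is as in Theorem 4.1. ∎

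## 5 Subcomplex

Let $P\subset M\subset\mathbb R^d$ be finite. Join two points of $P$ when their Euclidean distance is at most $\delta$, and give the edge that length. The *geodesic complex* $\mathcal G^\alpha_\delta(P)$ of [13] consists of the subsets of $P$ whose pairwise shortest path distances in this graph are at most $\alpha$. The *Čech complex* $\mathcal C^\beta(P)$ is the nerve of the geodesic balls $B(p,\beta)$, $p\in P$.

Making a sample finer by a factor $m^C$ multiplies the number of its points in a ball by about $m^{Cm}$. By Theorem 4.1, this leaves room for all the vertices of a triangulation.

**Theorem 5.1** *There is an absolute constant $C_2$ with the following property. Let $M\subset\mathbb R^d$ be a closed connected smooth manifold of dimension $m\ge2$, and let $0<s\le\min\{\alpha,\rho_0(M)\}$. Let $P$ be an $\varepsilon$-sample of $M$ with $\varepsilon\le m^{-C_2}s$, and let $\delta\ge4\varepsilon$. Then $\mathcal G^\alpha_\delta(P)$ has a subcomplex $T$ isomorphic to a smooth triangulation of $M$ with at most $m^{C_1m}\operatorname{vol}(M)/s^m$ simplices. Moreover, whenever $\alpha/4\le\beta\le\rho_c(M)$, the complex $T$ lies in $\mathcal C^\beta(P)$ and the inclusion is a homotopy equivalence.*

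*Proof.* Take the triangulation of Theorem 4.1, identify it with $M$, and let $v$ be a vertex. We may assume $\varepsilon\le s/24$. The closed $\varepsilon$-balls about the points of $P\cap B(v,s/12)$ cover $B(v,s/24)$. By (1), there are at least $(s/(25\varepsilon))^m$ such points. For large $C_2$ this exceeds $m^{C_1m}$.

Go through the vertices, and give each vertex $v$ an unused point $p(v)\in P$ within distance $s/8$ of $v$. A point of $B(v,s/12)$ can have been taken only by a vertex within $s/4$ of $v$. There are at most $m^{C_1m}$ such vertices, so $B(v,s/12)$ always contains an unused point. Renaming each $v$ as $p(v)$ gives an isomorphic complex $T$ with vertices in $P$.

The ends of an edge of $T$ are at geodesic distance $\ell\le s/10+s/4$. Cut a minimizing geodesic between them into $\lceil\ell/(2\varepsilon)\rceil$ equal arcs, and replace each division point by a nearest point of $P$. Consecutive points are then at most $4\varepsilon\le\delta$ apart. So the path distance between the ends is at most $2\ell+4\varepsilon\le s\le\alpha$. Hence $T\subset\mathcal G^\alpha_\delta(P)$.

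If $x$ lies in a simplex with vertex $v$, then $d_M(x,p(v))\le s/10+s/8<\beta$. So $T\subset\mathcal C^\beta(P)$, and the inclusion sends $x$ into the simplex spanned by $P\cap B(x,\beta)$. The balls $B(p,\beta)$ form a good cover of $M$ [13, Lemma 2.1]. A subordinate partition of unity therefore defines a homotopy equivalence $M\to\mathcal C^\beta(P)$ [17, Section 4.G]. This map sends $x$ into the same simplex, so the two maps are homotopic along straight lines. ∎

Dey and Li obtain $H_k(M)$, over a field, as the image of $H_k(\mathcal G_\delta^\alpha(P))$ in $H_k(\mathcal G_\delta^{40\alpha/9}(P))$ [13, Lemma 3.4]. When their hypotheses also hold, the larger complex lies in $\mathcal C^{400\alpha/81}(P)$. The last assertion of Theorem 5.1 then shows that $H_k(T)$ injects into this image. The dimensions agree, so $T$ carries exactly the homology that their algorithm reports.

## 6 Algorithm

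We now carry out the construction from the sample alone. We count exact operations on real numbers: arithmetic, comparisons, square roots, exponentials, and drawing a uniform random number.

**Triangulate**$(P,m,\rho,\alpha)$

1. Rescale so that $s:=\min\{\alpha,\rho/2\}$ equals $1$. Estimate the tangent space at each point of $P$.
2. Compute the set $A$ of Lemma 2.1 and the map $f$ of Proposition 2.2, using Euclidean distances.
3. Group the sample points into patches and compute the planes $\Pi_a$.
4. Choose $X\subset P$, resample the offsets until Lemma 4.2 holds, and choose $g$ at random.
5. List the types of all cells, and all chains of cells.
6. Give each cell an unused sample point near it, and return the chains.

**Theorem 6.1** *There is an absolute constant $C_3$ with the following property. Let $M\subset\mathbb R^d$ be a closed connected smooth manifold of dimension $m\ge2$ and reach at least $\rho$. Let $P$ be an $\varepsilon$-sample of $M$ with $n$ points, where $\varepsilon\le m^{-C_3}\min\{\alpha,\rho\}$. With probability one, Triangulate returns a complex that is isomorphic to a smooth triangulation of $M$ and is a subcomplex of $\mathcal G^\alpha_\delta(P)$ for every $\delta\ge4\varepsilon$. The expected number of operations is $m^{O(m)}(nd)^{O(1)}$.*

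*Proof.* After rescaling, the reach is at least $2$, so $\rho_0(M)\ge1$ and (3) holds. The number $\Lambda$ below is a fixed power of $m$. By the choice of $C_3$, we may take $\varepsilon$ smaller than any fixed power of $1/\Lambda$.

*Step 1.* Fix $p\in P$, put $t=\sqrt\varepsilon$, and let $V=\{(q-p)/t:q\in P,\ |q-p|\le t\}$. Geodesics of $M$ have curvature at most $1/2$. Hence every vector of $V$ is within $t$ of $T_pM$. Every unit tangent vector is within $3t$ of $V$, as one sees by following its geodesic for length $t-\varepsilon$.

Given orthonormal vectors $e_1,\dots,e_k$ with $k<m$, choose $v\in V$ farthest from their span. Let $e_{k+1}$ be its normalized component orthogonal to the span. Some unit tangent vector is orthogonal to the span, so this component has length at least $1-3t$. Since $|v|\le1$, we get $|e_{k+1}-v|=O(\sqrt t)$. Thus $e_1,\dots,e_m$ span a space $\tilde T_p$ at angle $O(\sqrt m\,\varepsilon^{1/4})$ from $T_pM$.

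*Step 2.* The proof of Lemma 2.1 uses only the triangle inequality, (1) and (2). So it applies to the Euclidean distance, with $S=P$. Any nonnegative weights satisfying (4) will do. These inequalities form a feasible linear program with a zero-one matrix, which we solve in polynomial time. Resampling then gives $A$.

In Proposition 2.2, replace $d_M(x,p)$ by $|x-p|$, and let $u_p(x)=(\langle x-p,e_i\rangle)_{i\le m}$. The bound $|du_p(v)|\ge|v|/2$ holds because tangent spaces turn at rate at most $1/2$ along geodesics. The upper bounds hold because the second fundamental form is bounded. So $f$ is $\Lambda$-regular with $\Lambda=m^{O(1)}$. It is now given by an explicit formula on $\mathbb R^d$, whose value and derivative at points of $M$ are bounded by $m^{O(1)}$.

*Step 3.* Pass to enlarged units. By (3), two sample points mapped into one cube lie in the same patch exactly when their Euclidean distance is at most $2\Lambda^2$. A patch of color $j$ without sample points has $\Delta_j\circ f<1/2$ throughout. It moves no point and occurs in no type, so we ignore it. For any other patch $a$, choose $p\in P\cap a$ and put $\Pi_a=f(p)+df_p(\tilde T_p)$. For large $C_3$, this plane is at angle at most $\Lambda^{-15}$ from the true tangent plane. So it satisfies (7).

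*Step 4.* Let $X$ be a maximal subset of $P$ that is $\frac12\Lambda^{-12}$-separated in the Euclidean distance. By (3), it is a $\Lambda^{-12}$-sample. We can evaluate all tests at its points, so resampling gives the offsets of Lemma 4.2. A uniform $g\in[0,h)^N$ is admissible with probability one.

*Step 5.* Consider each $x\in X$ and each color $j$ with $\Delta_j(f(x))\ge3.5$. Apply Lemma 3.2 with $J=\{i>j:\Delta_i(f(x))\ge0.5\}$. In $\Pi_{a_j}$, take a closed cube with center $F_j(x)$ and side $4\Lambda^{-11}$. It lies in $D$ and contains $F_j(B_x)$. Its preimage in $W$ is within $\Lambda^{-10}$ of $x$.

Split this cube according to the states of the successive tests of $\Phi$, and then of the coordinates of $\Phi-g$, discarding empty pieces. By (A), each piece is given by $\Lambda^{O(1)}$ linear conditions in $m$ variables, so emptiness can be decided in $\Lambda^{O(m)}$ operations. The preimage of the cube is covered by $\Lambda^{O(m)}$ balls $B_{x'}$, all contained in the patches involved. By Lemma 4.2, there are never more than $\Lambda^{O(m)}$ pieces.

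Each final piece determines a face $Q$. If $j(Q)=j$, then $J(Q)\subset J$, so the piece determines the type of a cell. We record this type together with $x$. Every cell meeting $B_x$ is found in this way. After removing duplicates, we decide the relation $c'<c$ by Lemma 4.1. The condition on patches can be checked at the point $x$ stored with $c'$: if $Q'\subset\overline Q$, then $x$ and $c'$ lie in the same patch of each color recorded for $c$. Finally we list the chains, of which there are at most $\Lambda^{O(m)}n$.

*Step 6.* Return to the units where $s=1$. Give each cell an unused sample point within Euclidean distance $1/10$ of its stored point. The corresponding vertex $v$ of the smooth triangulation is within $\Lambda^{-17}$ of that point. By (3), the candidates include $P\cap B(v,1/12)$ and lie in $B(v,1/8)$. The proof of Theorem 5.1 shows that a candidate is always available and that the output has the stated properties.

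Each step takes $m^{O(m)}(nd)^{O(1)}$ operations in expectation. ∎

## 7 Discussions

**Size:** The factor $m^{O(m)}$ in Theorem 4.1 is best possible up to the constant in the exponent. The unit sphere has reach $1$, $\rho_0=1$ and volume $2^{O(m)}m^{-m/2}$, which already shows this. The same is true for manifolds of large volume. Every dimension has closed oriented hyperbolic manifolds with injectivity radius at least $1$ and arbitrarily large volume. A geodesic simplex in hyperbolic $m$-space has volume at most $\pi/(m-1)!$. Straightening shows that every triangulation of such a manifold has at least $(m-1)!\operatorname{vol}(M)/\pi$ simplices [23, Chapter 6].

**Geometry:** The complex of Theorems 5.1 and 6.1 is a triangulation as an abstract complex. We do not claim that the straight simplices spanned by its sample points are embedded in $\mathbb R^d$. The complex of Corollary 4.1 is embedded, but its vertices are not sample points and its simplices may be very thin. The exponents in our proofs are large, so the algorithm is not practical as it stands.

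**Extensions:** The sampling condition of Dey and Li for homology has no dependence on $m$. We do not know whether the factor $m^{-C_2}$ in Theorem 5.1 can be replaced by an absolute constant. This would follow from a version of Theorem 4.1 with only $2^{O(m)}$ vertices in each ball. The hyperbolic lower bound concerns simplices and does not exclude this. We also do not know whether $\rho_0(M)$ can be replaced by the convexity radius alone.

## References

[1] D. Attali and A. Lieutier. Geometry-driven collapses for converting a Čech complex into a triangulation of a nicely triangulable shape. *Discrete Comput. Geom.* 54 (2015).

[2] J.-D. Boissonnat, R. Dyer and A. Ghosh. Delaunay triangulation of manifolds. *Found. Comput. Math.* 18 (2018).

[3] J.-D. Boissonnat, R. Dyer, A. Ghosh and N. Martynchuk. An obstruction to Delaunay triangulations in Riemannian manifolds. *Discrete Comput. Geom.* 59 (2018).

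[4] J.-D. Boissonnat, R. Dyer, A. Ghosh and S. Oudot. Only distances are required to reconstruct submanifolds. *Comput. Geom.* 66 (2017).

[5] J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discrete Comput. Geom.* 51 (2014).

[6] J.-D. Boissonnat, S. Kachanovich and M. Wintraecken. Triangulating submanifolds: an elementary and quantified version of Whitney's method. *Discrete Comput. Geom.* 66 (2021).

[7] J.-D. Boissonnat, S. Kachanovich and M. Wintraecken. Tracing isomanifolds in $\mathbb R^d$ in time polynomial in $d$ using Coxeter–Freudenthal–Kuhn triangulations. *SIAM J. Comput.* 52 (2023).

[8] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3 (2019).

[9] J.-D. Boissonnat and M. Wintraecken. The topological correctness of PL approximations of isomanifolds. *Found. Comput. Math.* 22 (2022).

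[10] I. Chavel. *Riemannian Geometry: A Modern Introduction*, 2nd ed. Cambridge University Press, 2006.

[11] S.-W. Cheng, T. K. Dey and E. A. Ramos. Manifold reconstruction from point samples. *Proc. 16th ACM-SIAM Sympos. Discrete Algorithms*, 2005.

[12] G. David and T. Toro. Reifenberg parameterizations for sets with holes. *Mem. Amer. Math. Soc.* 215 (2012).

[13] T. K. Dey and K. Li. Topology from data via geodesic complexes. Technical report, The Ohio State University, 2009.

[14] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959).

[15] Z. Füredi and J.-H. Kang. Covering the $n$-space by convex bodies and its chromatic number. *Discrete Math.* 308 (2008).

[16] B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *Advances in Neural Information Processing Systems* 32, 2019.

[17] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

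[18] R. Komendarczyk, S. Majhi and W. Tran. Topological stability and Latschev-type reconstruction theorems for spaces of curvature bounded above. arXiv:2406.04259.

[19] S. Majhi. Demystifying Latschev's theorem: manifold reconstruction from noisy data. *Discrete Comput. Geom.* (2025).

[20] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57 (2010).

[21] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008).

[22] E. R. Reifenberg. Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. *Acta Math.* 104 (1960).

[23] W. P. Thurston. *The Geometry and Topology of Three-Manifolds*. Lecture notes, Princeton University, 1979.

[24] J. H. C. Whitehead. On $C^1$-complexes. *Ann. of Math.* 41 (1940).

[25] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).
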